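# Short Proofs of Soundness and Tightness for Gated Continuous Logic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural network that proposes loop invariants is useful only if the formula read from it means what the network computes. For Gated Continuous Logic Networks (G-CLNs), this is the soundness theorem of Yao, Ryan, Wong, Jana, and Gu. Their second theorem shows that a learned inequality fits the data almost tightly.

In this paper, we give short, self-contained proofs of both. Soundness follows from passing a limit through one continuous function. The argument needs no positivity assumption on the t-norm, so it also covers the Łukasiewicz t-norm. It also identifies a condition on the limit that the original statement omits and that strict inequalities require. Tightness follows from one derivative estimate and the AM–GM inequality. This removes the hypothesis $c_1\le 2l$ and weakens $c_1c_2\ge 8\sqrt n\,l^2$ to $c_1c_2\ge\sqrt{27(n-1)}\,l^2$.

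## 1 Introduction

To verify a loop, one needs an invariant, and one way to find it is to fit a formula to recorded program states. Continuous Logic Networks [2] do this by gradient descent on a real-valued relaxation of the formula. Yao et al. [1] add gates, which let training select the subformulas, and the Piecewise Biased Quadratic Unit (PBQU), an activation for inequalities.

Their architecture has two guarantees. The main one is *soundness* [1, Theorem 4.1]: when all gates are 0 or 1, the network's output tends to the truth value of the extracted formula. The other is *tightness* [1, Theorem 4.2]: a converged PBQU lies close to a supporting hyperplane of the samples.

Two choices lengthen the existing proofs: (i) *Reasoning backward through connectives.* The soundness proof deduces the inputs of each node from its output. This takes an argument per connective and an extra hypothesis for disjunction. (ii) *Bounding residuals separately.* The tightness proof bounds the bias, then each residual, and then uses the monotonicity intervals of the activation's derivative. We avoid both.

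**Forward evaluation.** Above its atoms, the network is a fixed continuous function. In the limit, the inputs to this function are Boolean, and on Boolean inputs it evaluates the extracted formula.

**Extreme residuals.** Only the worst violation $d$ and the largest slack $h$ matter, and their sum is at most the diameter of the data. A large violation at a stationary point would force $d^3h$ to exceed what AM–GM allows.

Our contributions are as follows:

- We prove soundness for every continuous t-norm, including the atomic case that [1] delegates to [2].
- We show that strict inequalities require $c_1/\epsilon\to0$ at boundary points.
- We prove tightness under weaker hypotheses, with an optimal constant.

We give the definitions in §2 and both proofs in §3. We compare them with the original proofs in §4, discuss earlier work in §5, and conclude in §6.

## 2 Background

This section recalls the definitions of [1]. No result of [1] or [2] is used in our proofs. We identify False and True with 0 and 1, and write $[P]$ for the truth value of $P$.

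### 2.1 Basic Fuzzy Logic

A *t-norm* is a commutative, associative, nondecreasing operation $\otimes$ on $[0,1]$ with $a\otimes1=a$ and $a\otimes0=0$. As in [1, §2.2] and [3], all t-norms here are continuous. The soundness theorems of [1, 2] also assume the following.

**Property 1.** If $a>0$ and $a'>0$, then $a\otimes a'>0$.

The Łukasiewicz t-norm $\max(0,a+a'-1)$ lacks this property. We will not need it.

### 2.2 Gated Continuous Logic Networks

**Atoms.** An atom compares a real quantity $z=z(x)$ with 0, where $z$ is a learned combination of terms in the input $x$. The hyperparameters $c_1,c_2,\sigma,\epsilon$ are positive. The PBQU is

$$
f(z)=\frac{c^2}{z^2+c^2},\qquad\text{where } c=c_1 \text{ if } z<0 \text{ and } c=c_2\text{ if } z\ge0 .
$$

Atoms are relaxed by

$$
\mathcal S(z\ge0)=f(z),\qquad \mathcal S(z>0)=f(z-\epsilon),\qquad \mathcal S(z=0)=e^{-z^2/(2\sigma^2)} .
$$

Replacing $z$ by $-z$ gives $\le$ and $<$, and negation gives $\ne$.

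**Connectives.** A G-CLN $\mathcal M$ is a finite circuit whose leaves are relaxed atoms. Each other node is a negation $a\mapsto1-a$, a gated t-norm, or a gated t-conorm:

$$
T_G(a;g)=\bigotimes_i\bigl(1+g_i(a_i-1)\bigr),\qquad
T'_G(a;g)=1-\bigotimes_i(1-g_ia_i). \tag{1}
$$

The numbers $g_i\in[0,1]$ are the gates.

**Extraction.** Algorithm 1 of [1] produces a formula $F$ by replacing each leaf with its atom and each negation with $\neg$. It replaces $T_G$ with the conjunction, and $T'_G$ with the disjunction, of the operands having $g_i>1/2$. An empty conjunction is True and an empty disjunction is False. As in the proof in [1], atoms keep their learned coefficients; rounding them is a later step that is checked separately.

## 3 Theory

We first prove that gating is sound, and then that the PBQU learns tight bounds.

### 3.1 Gated t-norms and t-conorms

Fix an input $x$. We write $\lim$ for the joint limit $c_1,\sigma,\epsilon\to0$, $c_2\to\infty$, with one proviso:

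$$
\text{if some strict atom has } z(x)=0,\text{ then also } c_1/\epsilon\to0. \tag{2}
$$

The proviso is not printed in [1], but the theorem is false without it. Consider the network consisting of the single atom $z>0$. At $z=0$, its output is

$$
f(-\epsilon)=\frac1{1+(\epsilon/c_1)^2}, \tag{3}
$$

which tends to the correct value 0 if and only if $c_1/\epsilon\to0$. For networks whose atoms use only $=$, $\ge$ and $\le$, the proviso imposes nothing.

**Theorem 3.1 (Soundness).** *Let $\mathcal M$ be a G-CLN over any continuous t-norm, with every gate equal to 0 or 1. Let $F$ be its extracted formula. Then, for every input $x$,*

$$
\lim \mathcal M(x)=[F(x)].
$$

*In particular, $F(x)$ is True if and only if the limit is 1, and False if and only if the limit is 0.*

*Proof.* Let $A_1,\dots,A_m$ be the atoms. Each satisfies $\lim\mathcal S(A_j)(x)=[A_j(x)]$. Indeed, $e^{-z^2/(2\sigma^2)}\to[z=0]$ and $f(z)\to[z\ge0]$ directly from the formulas. Also $f(z-\epsilon)\to[z>0]$: for $z\neq0$ this holds because $z-\epsilon$ tends to $z$ and eventually has its sign, and for $z=0$ it holds by (2) and (3).

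Let $\Phi:[0,1]^m\to[0,1]$ send the values at the leaves to the output of the circuit. It does not depend on the hyperparameters, and it is a finite composition of continuous maps.

On $\{0,1\}$, the operation $\otimes$ is $\land$ and $1-a$ is $\neg a$. In (1), a gate equal to 0 contributes the neutral factor 1. So on Boolean inputs, $T_G$ is $\bigwedge_{g_i=1}a_i$ and $T'_G$ is $\neg\bigwedge_{g_i=1}\neg a_i=\bigvee_{g_i=1}a_i$. Thus each node computes the connective that extraction puts in its place, and $\Phi$ evaluates $F$. By continuity,

$$
\lim\mathcal M(x)=\lim\Phi\bigl(\mathcal S(A_1)(x),\dots,\mathcal S(A_m)(x)\bigr)
=\Phi\bigl([A_1(x)],\dots,[A_m(x)]\bigr)=[F(x)].\qquad\blacksquare
$$

The limit in [1] can also be read as an iterated limit with $\epsilon\to0$ taken last. The same proof applies. A strict atom first tends to $[z\ge\epsilon]$ and then to $[z>0]$, and $\Phi$ commutes with each limit in turn.

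### 3.2 Parametric Relaxation for Inequalities

Let $x_1,\dots,x_n\in\mathbb R^k$ be samples, not necessarily distinct, and let $w$ be a unit vector. Following [1], the inequality $w\cdot x+b\ge0$ is *desired* if every sample satisfies it and some sample gives equality. Changing $b$ by $d$ moves its boundary a distance $|d|$.

Training a single PBQU maximizes

$$
R(w,b)=\sum_{i=1}^n f(w\cdot x_i+b).
$$

The bias is unconstrained, so a converged model has $\partial R/\partial b=0$. As in [1, Appendix B], this is the only consequence of convergence that is used. The derivative exists everywhere, since both branches of $f$ have value 1 and slope 0 at the origin, and

$$
f'(z)=-\frac{2c^2z}{(z^2+c^2)^2}. \tag{4}
$$

**Theorem 3.2 (Tightness).** *Suppose that $\|x_i\|_2\le l$ for all $i$, that $\|w\|_2=1$, and that*

$$
c_1^2c_2^2\ge27(n-1)\,l^4 .
$$

*If $\partial R/\partial b=0$ at $(w,b)$, then $w\cdot x+b+d\ge0$ is desired for some $d$ with $0\le d\le c_1/\sqrt3$.*

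*Proof.* Put $z_i=w\cdot x_i+b$, $d=-\min_i z_i$ and $h=\max_i z_i$. Then $w\cdot x+b+d\ge0$ is desired, and $d+h\le2l$ by Cauchy–Schwarz. Since $\sum_i f'(z_i)=0$ and $f'(z)$ has the sign of $-z$, we have $d\ge0$ and $h\ge0$.

Every sample satisfies $-f'(z_i)\le 2h/c_2^2$. For $z_i\le0$ the left side is nonpositive, and for $z_i>0$ we drop $z_i^2$ from the denominator of (4). Isolating a lowest sample in $\sum_i f'(z_i)=0$ therefore gives

$$
\frac{2c_1^2d}{(d^2+c_1^2)^2}=f'(-d)\le\frac{2(n-1)h}{c_2^2}. \tag{5}
$$

Suppose $d>c_1/\sqrt3$. Then $d^2+c_1^2<4d^2$, so the left side of (5) exceeds $c_1^2/(8d^3)$. Rearranging and applying AM–GM to $d/3,\,d/3,\,d/3,\,h$, we obtain

$$
c_1^2c_2^2<16(n-1)\,d^3h\le16(n-1)\cdot27\Bigl(\frac{d+h}{4}\Bigr)^4\le27(n-1)\,l^4,
$$

a contradiction. $\blacksquare$

Theorem 4.2 of [1] reaches the distance $c_1/\sqrt3$ assuming $c_1\le2l$ and $c_1^2c_2^2\ge64nl^4$. It is a special case of Theorem 3.2, because $64n\ge27(n-1)$.

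The constant in Theorem 3.2 cannot be lowered. This fact is not needed for either theorem.

**Proposition 3.3.** *Theorem 3.2 becomes false if 27 is replaced by any smaller constant.*

The example is given in Appendix A.

## 4 Evaluation

We compare our proofs with those in the appendices of [1], the only earlier proofs of these two theorems that we know of.

| | Proof in [1] | Proof here |
|---|---|---|
| **Soundness:** structure | Four-case induction carrying two equivalences | One Boolean evaluation and one limit |
| Inferring a node's inputs from its output | At every connective | Never |
| Property 1 | Assumed | Not needed |
| Atoms | Referred to [2] | Proved |
| **Tightness:** structure | Two cases, then a separate argument that $d\ge0$ | A sign check and one chain of inequalities |
| Bounds on $b$ and monotonicity of $f'$ | Used | Not needed |
| Hypothesis $c_1\le2l$ | Assumed | Not needed |
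| Required lower bound on $c_1^2c_2^2$ | $64nl^4$ | $27(n-1)l^4$ |

Property 1 enters [1] to show that a disjunction with value 1 has an operand with value 1. For the Łukasiewicz t-conorm, this fails when both operands equal $1/2$. However, the limiting operands are always 0 or 1, so such values never have to be considered.

## 5 Related Work

**Continuous Logic Networks.** Ryan et al. [2] prove soundness for ungated networks with sigmoid atoms, by an induction that uses continuity and assumes Property 1. Their limit couples the slope $B$ and the offset $\epsilon$ through $B\epsilon\to\infty$, and (2) is the PBQU counterpart of that condition. The gated model and the original forms of both theorems are due to Yao et al. [1]. So is the idea of differentiating in $b$ and weighing one violating sample against the others. Our change is to bound that comparison through $d+h\le2l$ and AM–GM.

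**Fuzzy Relaxations.** The agreement of t-norms with conjunction on $\{0,1\}$ is textbook material [3]. De Smet [6] uses it for a relaxation of CNF formulas whose literals take the values $\varepsilon$ and $1-\varepsilon$, and notes that Boolean semantics is recovered as $\varepsilon\to0$. Theorem 3.1 rests on the same standard principle, for which we claim no novelty. Our observation is that it proves the whole gated theorem and makes Property 1 unnecessary.

**Soundness of Differentiable Logics.** Ślusarz et al. [4] and Affeldt et al. [5] study a notion of soundness with no limit: an output of exactly 1 or 0 must give the correct Boolean value. The Gödel and product logics are sound in that sense, while Łukasiewicz logic is not [5]. This is consistent with Theorem 3.1, which makes no claim about outputs at fixed hyperparameters.

## 6 Conclusion

Both guarantees for G-CLNs have short direct proofs. Soundness needs only convergent atoms and continuous connectives that are correct on Boolean values. Tightness needs only stationarity in the bias and a bound on the spread of the residuals. Each proof removes a hypothesis from the original theorem.

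## A Proof for Proposition 3.3

Fix $K<27$. The quantity $(9/4+c_1^2)^2/3$ equals 27 at $c_1^2=27/4$. We can therefore choose $c_1>0$ with $c_1^2<27/4$ and $(9/4+c_1^2)^2/3>K$.

Take $k=1$, $l=1$, $w=1$ and $b=-1/2$. For $n\ge2$, place one sample at $-1$ and $n-1$ samples at $1$. The shift to the desired inequality is $d=3/2>c_1/\sqrt3$. By (4), the condition $\partial R/\partial b=0$ reads

$$
\alpha=(n-1)\,\varphi(c_2),\qquad\text{where }\ \alpha=\frac{3c_1^2}{(9/4+c_1^2)^2},\quad \varphi(s)=\frac{s^2}{(1/4+s^2)^2}.
$$

We have $0<\alpha\le1/3$ by AM–GM. The function $\varphi$ is positive and continuous on $[1/2,\infty)$, equals 1 at $1/2$, and tends to 0 at infinity. So the equation has a solution $c_2\ge1/2$ for each $n$.

As $n\to\infty$, these solutions satisfy $\varphi(c_2)\to0$. Hence $c_2\to\infty$ and $c_2^2\varphi(c_2)\to1$, so

$$
\frac{c_1^2c_2^2}{n-1}=\frac{c_1^2}{\alpha}\,c_2^2\varphi(c_2)\longrightarrow\frac{(9/4+c_1^2)^2}{3}>K .
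$$

For large $n$, the hypotheses of Theorem 3.2 hold with $K$ in place of 27, and its conclusion fails. $\blacksquare$
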